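# The Price of Risk Aversion under Partial Participation: Near-Optimal Minimization of Smooth CVaR

Claude

*Autonomous unpublished manuscript*

## Abstract

The average of $N$ smooth convex losses can be minimized to accuracy $\varepsilon$ with $\tilde O(N+\sqrt{N/\varepsilon})$ responses from randomly sampled clients. The corresponding complexity has been open for the conditional value at risk (CVaR), the average of the worst $\alpha$-fraction of the losses. We give an algorithm, Retire, that uses

$$\tilde O\Big(N\min\{\varepsilon^{-1/3},(\alpha\varepsilon)^{-1/4}\}+\sqrt{N/(\alpha\varepsilon)}\Big)$$

responses. It needs no Lipschitz bound and no dual penalty, and it handles every convex ambiguity set contained in that of CVaR. We also prove a lower bound for all participation schedules fixed in advance. It matches the upper bound up to logarithms for all $\alpha\le 1/2$ and $\varepsilon\ge 1/N$. At $\varepsilon=1/N$, averaging the worse half of the losses therefore costs $\tilde\Theta(N^{5/4})$ responses, while averaging all of them costs $\tilde\Theta(N)$.

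## 1 Introduction

A model with a small average loss may still serve many clients poorly. Distributionally robust and agnostic federated learning therefore minimize the worst weighted average of the client losses over a set of weights (Mohri et al., 2019; Levy et al., 2020). The standard example is CVaR (Rockafellar and Uryasev, 2000), which interpolates between the mean and the maximum.

For the mean, the cost of hearing from one client at a time is well understood: accelerated variance reduction is optim up to logarithms (Allen-Zhu, 2017; Woodworth and Srebro, 2016). For CVaR it is not. Suppose that the losses are 1-smooth and 1-Lipschitz, the domain has unit diameter, and $\alpha=1/2$. Up to logarithms, the bounds are as follows.

| Method | Client responses | At $\varepsilon=1/N$ |
|---|---|---|
| Stochastic gradients (Levy et al., 2020) | $\varepsilon^{-2}$ | $N^2$ |
| Ball acceleration (Carmon and Hausler, 2022) | $N\varepsilon^{-2/3}+\sqrt N\varepsilon^{-1}$ | $N^{5/3}$ |
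| Smoothing (Nesterov, 2005) with Katyusha | $N+\sqrt N\varepsilon^{-1}$ | $N^{3/2}$ |
| Accelerated linearization (Nesterov, 2018; Lan and Zhang, 2023) | $N\varepsilon^{-1/2}$ | $N^{3/2}$ |
| **This paper, upper bound** | $N\varepsilon^{-1/4}+\sqrt N\varepsilon^{-1/2}$ | $N^{5/4}$ |
| **This paper, lower bound** | $N\min\{\varepsilon^{-1/4},N^{1/3}\}+\sqrt N\varepsilon^{-1/2}$ | $N^{5/4}$ |

The maximum of the losses requires $\Omega(N\varepsilon^{-1/3})$ responses (Carmon et al., 2021). To our knowledge, earlier results did not decide whether CVaR is as easy as the mean, as hard as the maximum, or neither.

**Our Contributions.** We show that under partial participation it is neither.

- We introduce *entropy retirement*: a client's weight is smoothed only until that client has accumulated a fixed amount of weight. This permits a smoothing level far above the target accuracy.
- We build the algorithm Retire on this rule and prove the upper bound above (Theorem 3.1). For strongly convex losses it converges linearly without any dual penalty.
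- We prove a lower bound (Theorem 3.2) that covers uniform sampling, cyclic order, reshuffling and full participation. It determines the complexity up to logarithms when $\varepsilon\ge1/N$, and also when $\varepsilon\le 1/(\alpha N^2)$.

## 2 Preliminary

**Notations.** There are $N\ge2$ clients with losses $f=(f_1,\dots,f_N)$. For $K\in[N]$, put $\alpha=K/N$ and

$$\mathcal P_K=\Big\{p\in[0,1/K]^N:\sum_ip_i=1\Big\}.$$

The norm $\|\cdot\|$ is Euclidean and $B(c,r)$ is a closed ball. We write the linear model of $f_i$ at $x$, and its error, as

$$f_i(z;x)=f_i(x)+\langle\nabla f_i(x),z-x\rangle,\qquad D_i(z,x)=f_i(z)-f_i(z;x).$$

The vector of these errors is $D(z,x)$. For $U\subseteq[N]$ let $p(U)=\sum_{i\in U}p_i$.

**Assumptions.**

**Assumption 2.1 (Smooth convex losses).** Each $f_i:\mathbb R^d\to\mathbb R$ is convex with $L$-Lipschitz gradient. The domain $X\subset\mathbb R^d$ is known, compact and convex, with diameter at most $R$.

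**Assumption 2.2 (Ambiguity set).** The set $\mathcal P\subseteq\mathcal P_K$ is known, nonempty, closed and convex.

**Problem Definition.** Let

$$F(x)=\max_{p\in\mathcal P}\langle p,f(x)\rangle,\qquad F^*=F(x^*)=\min_{x\in X}F(x).$$

For $\mathcal P=\mathcal P_K$ this is CVaR, the average of the $K$ largest losses. Spectral risk measures with weights at most $1/K$ are also covered. An *$\varepsilon$-solution* is a point $x\in X$ with $F(x)\le F^*+\varepsilon$. Throughout,

$$\kappa=LR^2/\varepsilon\ge1,\qquad \Gamma=\min\{\kappa^{1/3},(\kappa/\alpha)^{1/4}\}.$$

### 2.1 Background: Partial Participation

**Definition 2.3 (Protocol).** In each round the server sends a point $x\in X$, and the scheduled client $i$ returns $f_i(x)$ and $\nabla f_i(x)$. Under *uniform sampling*, the scheduled clients are independent and uniform. A schedule is *oblivious* if it is drawn before the interaction, independently of the losses. The points $x$ may always be chosen adaptively. The cost is the number of rounds, and server computation is not charged.

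Oblivious index selection is a familiar restriction in finite-sum lower bounds (Arjevani and Shamir, 2016). Our algorithm uses uniform sampling and does not need to know who will respond. Our lower bound lets the server see the whole schedule in advance.

A *pass* at $x$ repeats the query $x$ until all clients have responded. Under uniform sampling it takes at most $\lceil N\ln(N/\nu)\rceil$ rounds with probability at least $1-\nu$.

### 2.2 Failure of Direct Variance Reduction

The risk of a sample is a biased estimate of $F$. Smoothing the usual dual formulation of CVaR does produce a smooth finite sum, but its curvature is of order $G^2/\varepsilon$ for $G$-Lipschitz losses.

An alternative is to store linear models of all the losses and smooth the weights with an entropy term of strength $\mu$. The models are accurate to within $\mu$ on balls of radius about $\sqrt{\mu/L}$, and acceleration needs about $(LR^2/\mu)^{1/3}$ such balls (Carmon et al., 2020, 2024). Keeping the smoothing bias small forces $\mu\lesssim\varepsilon$, so this approach stops at $\kappa^{1/3}$ passes.

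## 3 Proposed Method

### 3.1 Main Idea: Entropy Retirement

For a set $U$ of clients, define

$$S_U(p)=\sum_{i\in U}p_i\ln(1/p_i),\qquad F_U(x)=\max_{p\in\mathcal P}\{\langle p,f(x)\rangle+\mu S_U(p)\}.$$

Then $F_U\ge F$, and removing clients from $U$ can only decrease $F_U$. The server records the total weight $Q_i$ that client $i$ has received. When $Q_i$ reaches a threshold, the client *retires* and leaves $U$ permanently.

**Intuition behind the rule.** The maximization over $p$ always sees stored linear models of all $N$ clients. Sampled clients supply only the curvature that these models miss. To use that curvature, the server needs to know how much weight each client will receive.

For a client in $U$, the entropy stabilizes the weight. For a retired client, the accumulated weight pays for a proximal term $Q_iD_i$ that dominates every weight the client could receive.

Each client can receive only a bounded total weight before it retires. The *cumulative* smoothing bias is therefore small even when $\mu$ is about $\alpha\Gamma\varepsilon$. Solving $\Gamma=(LR^2/\mu)^{1/3}$ for this $\mu$ gives $\Gamma^4=\kappa/\alpha$.

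### 3.2 Algorithm: Retire

Rescale so that $L=R=1$ and $\varepsilon=1/\kappa$. Given a failure probability $\nu\in(0,1)$, set $\ell=\ln(3N\kappa/\nu)$ and

$$\tau=\frac1{2\Gamma},\quad T=\lceil2\Gamma\ln(4\kappa)\rceil,\quad A_t=4\kappa(1-\tau)^{T-t},\quad a_t=\tau A_t,\quad \lambda_t=\frac1{\tau a_t},$$

$$\theta=\frac{a_T}K,\qquad \mu=\frac1{4\Gamma^3\ell},\qquad r=\sqrt{\mu/200},\qquad \delta=e^{-c_1\ell}.$$

Here $c_1$ is a sufficiently large universal constant. Iteration $t$ minimizes $H_t(z)=\max_{p\in\mathcal P}\mathcal L_t(z,p)$, where

$$\mathcal L_t(z,p)=\sum_{i\in U_t}p_if_i(z)+\sum_{i\notin U_t}p_if_i(z;x_{t-1})+\mu S_{U_t}(p)+\frac{\langle Q_{t-1},D(z,x_{t-1})\rangle}{a_t}+\frac{\lambda_t}2\|z-y_t\|^2 .$$

> **Algorithm 1: Retire**
>
> 1. Make a pass at any $x\in X$. Let $x_0=v_0$ minimize $\max_{p\in\mathcal P}\sum_ip_if_i(\cdot\,;x)$ over $X$. Make a pass at $x_0$ and set $Q_0=0$.
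> 2. For $t=1,\dots,T$:
>    - Set $U_t=\{i:Q_{t-1,i}<\theta\}$ and $y_t=(1-\tau)x_{t-1}+\tau v_{t-1}$.
>    - Use Algorithm 2 to find $x_t\in X$ with $H_t(x_t)\le\min_XH_t+\delta$.
>    - Make a pass at $x_t$ and choose $p_t\in\arg\max_{p\in\mathcal P}\mathcal L_t(x_t,p)$.
>    - Set $Q_{t,i}=\min\{\theta,\,Q_{t-1,i}+a_tp_{t,i}\}$ for every $i$.
>    - Let $v_t$ be the projection of $v_{t-1}+(x_t-y_t)/\tau$ onto $X$.
> 3. Return $x_T$.

> **Algorithm 2: Minimizing $H_t$**
>
> 1. Set $c=y_t$.
> 2. Set $Z=X\cap B(c,r)$ and $\bar z=c$. Repeat $1+\lceil\log_2(4/\delta)\rceil$ times:
>    - Make a pass at $\bar z$, choose $\bar p\in\arg\max_{p\in\mathcal P}\mathcal L_t(\bar z,p)$, and set $q=\frac65\bar p$.
>    - Use Katyusha to minimize the following surrogate over $Z$ to accuracy $\delta^3$, and replace $\bar z$ by the result:
>    $$\tilde H(z)=\max_{p\in\mathcal P}\Big\{\mathcal L_t(z,p)+\sum_{i\in U_t}(q_i-p_i)D_i(z,\bar z)\Big\}.\tag{1}$$
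> 3. If $\|\bar z-c\|\le r/2$, return $\bar z$. Otherwise set $c=\bar z$ and go to step 2.

**Why this surrogate?** In (1), the weights $p$ multiply only stored linear models. Every unknown nonlinear term has a fixed nonnegative weight. The surrogate is thus an ordinary finite sum plus a convex function that the server knows exactly.

### 3.3 Theoretical Analysis

#### 3.3.1 Main Results

The proofs are in Appendices B and C.

**Theorem 3.1 (Upper bound).** Suppose that Assumptions 2.1 and 2.2 hold and that clients are sampled uniformly. With probability at least $1-\nu$, Retire returns an $\varepsilon$-solution within

$$O\Big(\big(N\Gamma+\sqrt{N\kappa/\alpha}\big)\ln^4(3N\kappa/\nu)\Big)$$

rounds.

**Theorem 3.2 (Lower bound).** There is a universal $c>0$ with the following property. Let $K\le N/2$, $\mathcal P=\mathcal P_K$ and $\kappa\ge1$. There is a polytope $X$ of diameter at most $R$ on which every randomized method with an oblivious schedule needs at least

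$$c\Big(N+\sqrt{N\kappa/\alpha}+\frac{N\min\{\Gamma,N^{1/3}\}}{\ln^2N}\Big)$$

rounds to find an $\varepsilon$-solution with probability $2/3$ for all losses satisfying Assumption 2.1.

**Corollary 3.3 (Complexity of CVaR).** Let $\alpha\le1/2$. If $\kappa\le\max\{N,\alpha N^{4/3}\}$ or $\kappa\ge\alpha N^2$, the round complexity of CVaR minimization under uniform sampling is

$$\tilde\Theta\Big(N\min\{\kappa^{1/3},(\kappa/\alpha)^{1/4}\}+\sqrt{N\kappa/\alpha}\Big).$$

No other oblivious schedule improves it.

*Proof.* In the first case $\Gamma\le N^{1/3}$. In the second, $N\Gamma\le\sqrt{N\kappa/\alpha}$. ∎

#### 3.3.2 Discussion

**Comparison to prior works.** At constant $\alpha$ and $\kappa\le N$, the mean needs $\tilde\Theta(1)$ responses per client, CVaR needs $\tilde\Theta(\kappa^{1/4})$, and the maximum needs $\Omega(\kappa^{1/3})$. The separation from the mean does not depend on steep losses. For $\alpha=1/2$, $\kappa=N$ and large $N$, our hard losses are $LR$-Lipschitz (Appendix C.1).

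**Strong convexity gives a linear rate.**

**Corollary 3.4.** If the losses are also $\sigma$-strongly convex, restarting Retire finds an $\varepsilon$-solution with probability at least $1-\nu$ in

$$\tilde O\Big(\Big[N\min\Big\{\Big(\frac L\sigma\Big)^{1/3},\Big(\frac L{\alpha\sigma}\Big)^{1/4}\Big\}+\sqrt{\frac{NL}{\alpha\sigma}}\Big]\log(2\kappa)\Big)$$

rounds. The hidden factor is polylogarithmic in $N$, $L/\sigma$, $1/\nu$ and $\log(2\kappa)$.

**What is not proved.** Between the two regimes of Corollary 3.3, our bounds can differ by a factor of up to $\tilde O(N^{1/12})$. The lower bound uses both that queries lie in $X$ and that the schedule is oblivious. A server that selects clients adaptively inherits Theorem 3.1 but may do better. Finally, Retire stores $O(Nd)$ numbers and solves an explicit convex program in each step, so we claim no improvement in running time.

## 4 Related Work

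**Distributionally robust optimization.** Levy et al. (2020) obtain rates independent of $N$ for Lipschitz losses, and Carmon and Hausler (2022) accelerate the finite-sum case. Lan and Zhang (2023) give optimal communication bounds for risk-averse problems when every client participates in every round. Mehta et al. (2024a, 2024b) prove linear convergence under a strongly convex dual penalty, with rates that deteriorate as the penalty vanishes. Guo and Yang (2024) and Rahimi and Kalogerias (2026) study federated CVaR objectives.

**Minimizing the maximal loss.** The closest works are Carmon et al. (2021, 2024). The first proves the lower bound $\Omega(N\kappa^{1/3}+\sqrt{N\kappa})$ for the maximum, even with adaptive selection of clients. The second attains $\tilde O(N\kappa^{1/3}+(GR/\varepsilon)^2)$ with adaptive selection, and leaves the use of variance reduction to future work. We take from it the use of linear models on balls of radius about $\sqrt{\mu/L}$.

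**Use of stored information.** Tables of old gradients go back at least to incremental aggregated gradient methods and SAG (Le Roux et al., 2012). Stored per-client quantities are passed through a nonlinear rule by Mehta et al. (2024a) for spectral risks, and by Otsuka et al. (2025) for Byzantine-robust aggregation.

**Proof techniques.** Our outer loop combines the accelerated proximal point method (Güler, 1992) with the Bregman telescoping used for relative smoothness (Bauschke et al., 2017; Lu et al., 2018). Iterated minimization over balls is studied by Carmon et al. (2020) and Gruntkowska et al. (2025). Our lower bounds use chains whose links are flat near zero, following Woodworth and Srebro (2016). The new ingredients are the retirement rule, the contraction of the surrogate (1), and a chain whose links are locked by keys spread across clients.

## 5 Conclusion

We determined the round complexity of smooth CVaR minimization under partial participation, up to logarithms, for all $\alpha\le1/2$ and $\varepsilon\ge LR^2/N$. At a constant risk level, the price of risk aversion is a factor $\kappa^{1/4}$. The intermediate range of accuracies and the case of adaptive client selection remain open.

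## A Useful Lemmas

In Appendices A and B we use the scaling $L=R=1$. A *$\delta$-minimizer* is a point whose value is within $\delta$ of the minimum.

**Lemma A.1.** For $u,z,z'\in X$,

$$0\le D_i(u,z)\le\tfrac12\|u-z\|^2,\qquad |D_i(u,z)-D_i(u,z')|\le\|z-z'\|.$$

*Proof.* The first claim follows from convexity and smoothness. For the second, use

$$D_i(u,z)-D_i(u,z')=\langle\nabla f_i(z')-\nabla f_i(z),u-z\rangle-D_i(z,z')\le\|z-z'\|$$

and exchange $z$ and $z'$. ∎

**Lemma A.2 (Three-point inequality).** Suppose that $g-\langle w,f\rangle-\frac\lambda2\|\cdot\|^2$ is convex and that $z$ minimizes $g$ over a convex set $Z$. Then, for all $u\in Z$,

$$g(u)\ge g(z)+\langle w,D(u,z)\rangle+\tfrac\lambda2\|u-z\|^2.$$

*Proof.* The directional derivative $g'(z;u-z)$ is nonnegative. Split $g(u)-g(z)-g'(z;u-z)$ according to the three parts of $g$. The convex remainder contributes a nonnegative amount, and the other two parts contribute the displayed terms. ∎

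For nonnegative vectors $p,p'$ and a fixed set $U$, define

$$\chi_i(p,p')=\frac{(p_i-p_i')^2}{\max\{p_i,p_i'\}},\qquad \chi(p,p')=\sum_{i\in U}\chi_i(p,p'),$$

with $0/0=0$.

**Lemma A.3 (Stability of the weights).** Let $p,p'\in\mathcal P$.

1. If $p$ maximizes $g(\cdot)=\langle\cdot,s\rangle+\mu S_U(\cdot)$ over $\mathcal P$, then $g(p')\le g(p)-\frac\mu2\chi(p,p')$.
2. $|p_i-p_i'|\le p_i'/16+5\chi_i(p,p')$.
3. $\sum_{i\in U}|p_i-p_i'|\le\sqrt{2\chi(p,p')}$.
4. $S_U(p)\le\ell\,p(U)+1/(3\kappa)$.

*Proof.* (1) On $(0,1)$, the function $t\mapsto g(p+t(p'-p))$ has second derivative at most $-\mu\chi$. It is continuous on $[0,1]$ and is maximized at $0$.

(2) By AM–GM, $|p_i-p_i'|\le\frac1{17}\max\{p_i,p_i'\}+\frac{17}4\chi_i$. Substitute $\max\{p_i,p_i'\}\le p_i'+|p_i-p_i'|$ and rearrange.

(3) This is Cauchy–Schwarz.

(4) Sum the tangent bound $u\ln(1/u)\le\ell u+e^{-\ell-1}$ and use $Ne^{-\ell}\le1/(3\kappa)$. ∎

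**Lemma A.4 (Katyusha; Allen-Zhu, 2017, Theorem 2.1).** Let $g=\frac1N\sum_ig_i+\psi$, where each $g_i$ is convex and $\Lambda$-smooth, and $\psi$ is proper, closed and $\lambda$-strongly convex. From an initial gap at most $\Delta$, Katyusha reaches expected gap $\eta$ in

$$O\Big(\big(1+\sqrt{\Lambda/(N\lambda)}\big)\log(2+\Delta/\eta)\Big)$$

epochs. An epoch computes all $\nabla g_i$ at one point and then takes $2N$ steps. Each step uses one new gradient $\nabla g_i$, for an independent uniform index $i$, and proximal maps of $\psi$. All gradients are evaluated in $\operatorname{dom}\psi$.

## B Analysis of Retire

Since $e^{-2\tau}\le1-\tau\le e^{-\tau}$, we have $1/(12\kappa)\le A_0\le1$. Hence $T$, $A_t$, $a_t$, $\lambda_t$, $\theta$, $\mu$, $r$ and their reciprocals are all at most $e^{O(\ell)}$, with constants independent of $c_1$. Every smallness requirement on $\delta$ below has the form $\delta\le e^{-O(\ell)}$, so one universal $c_1$ meets them all. Saddle points exist by the minimax theorem.

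Define $U_{T+1}$ by the same rule as the other $U_t$, and put

$$\Phi_t=A_t\big(F_{U_{t+1}}(x_t)-F^*\big)+\langle Q_t,D(x^*,x_t)\rangle+\tfrac12\|x^*-v_t\|^2\ \ge 0 .$$

**Lemma B.1 (Descent Lemma).** If $x_t$ is a $\delta$-minimizer of $H_t$ over $X$, then

$$\Phi_t+\frac{\|x_t-y_t\|^2}{2\tau^2}\le\Phi_{t-1}+a_t\mu\Big(\ell\,p_t(U_t)+\frac1{3\kappa}\Big)+\frac1T .$$

*Proof.* Write $U=U_t$ and $\lambda=\lambda_t$. Let $(z^\sharp,p^\sharp)$ be a saddle point of $\mathcal L_t$ on $X\times\mathcal P$. Strong convexity gives $e_1:=\|x_t-z^\sharp\|\le\sqrt{2\delta/\lambda}$. Lemma A.3(1) gives

$$H_t(x_t)-\tfrac\mu2\chi(p_t,p^\sharp)\ge\mathcal L_t(x_t,p^\sharp)\ge H_t(z^\sharp).$$

By Lemma A.3(3), $e_2:=\sum_{i\in U}|p_{t,i}-p_i^\sharp|\le2\sqrt{\delta/\mu}$.

Apply Lemma A.2 to $\mathcal L_t(\cdot,p^\sharp)$ with weights $Q_{t-1}/a_t+p^\sharp\mathbf 1_U$. Using Lemma A.1, replace $z^\sharp$ by $x_t$ and replace the weights by $w=Q_{t-1}/a_t+p_t\mathbf 1_U$. For every $u\in X$ this gives

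$$H_t(x_t)+\langle w,D(u,x_t)\rangle+\tfrac\lambda2\|u-x_t\|^2\le\mathcal L_t(u,p^\sharp)+\xi,$$

where $\xi=\delta+(1+N\theta/a_t+\lambda)e_1+e_2\le e^{O(\ell)}\sqrt\delta$.

A retired client has $Q_{t-1,i}/a_t=\theta/a_t\ge1/K\ge p_i$ for all $p\in\mathcal P$. Therefore $H_t(x_t)\ge F_U(x_t)+\frac\lambda2\|x_t-y_t\|^2$. Also $f_i(u;x_{t-1})\le f_i(u)$. Thus

$$\begin{aligned}F_U(x_t)+\tfrac\lambda2\|x_t-y_t\|^2+\langle w,D(u,x_t)\rangle\le{}&\langle p^\sharp,f(u)\rangle+\mu S_U(p^\sharp)\\&+\frac{\langle Q_{t-1},D(u,x_{t-1})\rangle}{a_t}+\tfrac\lambda2b(u)+\xi,\end{aligned}\tag{2}$$

where $b(u)=\|u-y_t\|^2-\|u-x_t\|^2$.

Add $A_{t-1}$ times (2) at $u=x_{t-1}$ and $a_t$ times (2) at $u=x^*$. These two multipliers sum to $A_t$. We bound the resulting terms as follows.

- At $u=x_{t-1}$, the first three terms on the right sum to at most $F_U(x_{t-1})$. We drop the nonnegative term $\langle w,D(x_{t-1},x_t)\rangle$ on the left.
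- At $u=x^*$, we have $\langle p^\sharp,f(x^*)\rangle\le F^*$. Since $\mu\ell\le1$, Lemma A.3(4) gives $\mu S_U(p^\sharp)\le\mu(\ell\,p_t(U)+\frac1{3\kappa})+e_2$.
- The function $b$ is affine and $A_t\lambda\tau^2=1$. With $v'=v_{t-1}+(x_t-y_t)/\tau$, the two $b$-terms sum to
$$\tfrac{A_t\lambda}2\,b\big((1-\tau)x_{t-1}+\tau x^*\big)=\tfrac12\|x^*-v_{t-1}\|^2-\tfrac12\|x^*-v'\|^2 .$$
Projection gives $\|x^*-v_t\|\le\|x^*-v'\|$.
- We have $Q_t\le a_tw$ coordinatewise, and $F_{U_{t+1}}\le F_U$.

Together these give the claim with additive error at most $2A_T\xi\le1/T$. ∎

### B.1 Smoothing Error

**Lemma B.2 (Total weight before retirement).** $\sum_{t=1}^Ta_tp_t(U_t)\le4\Gamma^3$.

*Proof.* The sum is at most $\sum_ta_t\le4\kappa$. Now fix a client $i$. Before the last iteration in which $i\in U_t$, its contributions total less than $\theta$. That iteration adds at most $a_T/K=\theta$. So the sum is also at most $2N\theta=4\kappa/(\alpha\Gamma)$. Finally, $\kappa/\max\{1,\alpha\Gamma\}=\Gamma^3$ by the definition of $\Gamma$. ∎

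**Proposition B.3 (Outer loop).** If every $x_t$ is a $\delta$-minimizer of $H_t$ over $X$, then

$$F(x_T)-F^*\le1/\kappa,\qquad \sum_{t=1}^T\|x_t-y_t\|^2\le2/\Gamma^2.$$

*Proof.* By Lemma A.1, the initial model lies between $F-\frac12$ and $F$ on $X$. So $F(x_0)-F^*\le\frac12$. Since $F_{[N]}\le F+\mu\ln N\le F+\frac14$ and $A_0\le1$, we get $\Phi_0\le\frac54$. Summing Lemma B.1 and applying Lemma B.2 yields

$$\Phi_T+\frac1{2\tau^2}\sum_t\|x_t-y_t\|^2\le\frac54+4\Gamma^3\mu\ell+\frac{4\mu}3+1<4.$$

Both claims follow, because $\Phi_T\ge4\kappa(F(x_T)-F^*)$. ∎

### B.2 Subproblem Analysis

Fix $t$ and drop it from the notation. In Lemmas B.4 and B.5, assume that each Katyusha call reaches accuracy $\delta^3$.

**Lemma B.4 (Contraction within a ball).** Step 2 of Algorithm 2 ends with a $\delta$-minimizer of $H$ over $Z$.

*Proof.* On $Z\times Z$ we have $0\le D_i\le\beta:=2r^2=\mu/100$. Let $(z^\circ,p^\circ)$ be a saddle point of $\mathcal L$ on $Z\times\mathcal P$. All sums in this proof run over $U$. Define

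$$\Delta(z)=H(z)-H(z^\circ),\qquad E(z)=\sum_ip_i^\circ D_i(z^\circ,z).$$

Consider one repetition. Let $\bar z$ be its input, $z^+$ its output, and $\tilde z$ the exact minimizer of $\tilde H$ over $Z$. Let $p^+$ maximize $\mathcal L(z^+,\cdot)$, and let $\tilde p$ attain the maximum in (1) at $z^\circ$. Write $\bar\chi$, $\chi^+$, $\tilde\chi$ for the values of $\chi(\cdot,p^\circ)$ at $\bar p$, $p^+$, $\tilde p$.

Since $\mathcal L(z,p^\circ)\ge H(z^\circ)$ on $Z$, Lemma A.3(1) gives

$$\bar\chi\le\frac{2\Delta(\bar z)}\mu,\qquad\chi^+\le\frac{2\Delta(z^+)}\mu,\qquad\mathcal L(z^\circ,\tilde p)\le H(z^\circ)-\frac\mu2\tilde\chi.\tag{3}$$

Lemma A.3(2) gives $\frac98p_i^\circ-6\bar\chi_i\le q_i\le\frac{51}{40}p_i^\circ+6\bar\chi_i$. Applying it also to $p^+$ and $\tilde p$, we obtain

$$p_i^+-q_i\le5\chi_i^++6\bar\chi_i,\qquad q_i\ge p_i^\circ-6\bar\chi_i,\qquad q_i-\tilde p_i\le\tfrac12p_i^\circ+6\bar\chi_i+5\tilde\chi_i .$$

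We use these three inequalities in order. The second line below also uses Lemma A.2, which applies because $\tilde H-\sum_iq_if_i$ is convex.

$$\begin{aligned}
H(z^+)&\le\tilde H(z^+)+\sum_i(p_i^+-q_i)D_i(z^+,\bar z)\le\tilde H(\tilde z)+\delta^3+\beta(5\chi^++6\bar\chi),\\
\tilde H(\tilde z)&\le\tilde H(z^\circ)-\sum_iq_iD_i(z^\circ,\tilde z)\le\tilde H(z^\circ)-E(\tilde z)+6\beta\bar\chi,\\
\tilde H(z^\circ)&=\mathcal L(z^\circ,\tilde p)+\sum_i(q_i-\tilde p_i)D_i(z^\circ,\bar z)\le H(z^\circ)+\tfrac12E(\bar z)+6\beta\bar\chi .
\end{aligned}$$

The last step uses (3) and $5\beta\le\mu/2$. Chaining the three lines and using (3) again gives

$$0.9\,\Delta(z^+)+E(\tilde z)\le0.36\,\Delta(\bar z)+\tfrac12E(\bar z)+\delta^3.$$

By Lemma A.1 and strong convexity, $E(z^+)\le E(\tilde z)+\sqrt{2\delta^3/\lambda}$. Hence $\Psi=0.9\Delta+E$ satisfies

$$\Psi(z^+)\le\tfrac12\Psi(\bar z)+\delta/4.$$

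Moreover $-\beta\le\tilde H-H\le1.2\beta$ on $Z$, so after the first repetition $\Psi\le3.2\beta+\delta^3\le1$. After the remaining repetitions, $\Psi\le3\delta/4$, and so $\Delta\le\delta$. ∎

**Lemma B.5 (Number of balls).** Let $z^\sharp$ minimize $H$ over $X$. Algorithm 2 returns a $\delta$-minimizer of $H$ over $X$ after visiting at most $2+2\|y-z^\sharp\|^2/r^2$ balls.

*Proof.* Consider a ball with center $c$, exact minimizer $z^\circ$ and output $\bar z$. Lemma B.4 gives $\|\bar z-z^\circ\|\le\sqrt{2\delta/\lambda}\le r^2/8$.

If the algorithm stops, then $\|z^\circ-c\|<r$. By convexity $z^\circ=z^\sharp$, so the output is correct.

Suppose that $\|c-z^\sharp\|>r$. Then $\|z^\circ-c\|=r$ and $\langle z^\circ-c,z^\sharp-z^\circ\rangle\ge0$. Otherwise a short step from $z^\circ$ toward $z^\sharp$ would remain in $Z$ and decrease $H$. Since all distances in $X$ are at most 1,

$$\|\bar z-z^\sharp\|^2\le\|z^\circ-z^\sharp\|^2+r^2/4\le\|c-z^\sharp\|^2-3r^2/4.$$

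Once $\|c-z^\sharp\|\le r$, the next center is within $r^2/8$ of $z^\sharp$. The algorithm then stops at the following ball, if it has not stopped already. ∎

**Lemma B.6 (Cost of a surrogate).** Fix a constant $c_2$. With probability at least $1-e^{-c_2\ell}$, conditionally on the past, one repetition in Algorithm 2 reaches accuracy $\delta^3$ within

$$O\big(N(1+\sqrt{\kappa/K}/\Gamma)\,\ell^2\big)$$

rounds.

*Proof.* Let $w=Q_{t-1}/a_t+q\mathbf 1_U$, so that $0\le w_i\le3\theta/a_t$. The difference $D_i(\cdot,x_{t-1})-D_i(\cdot,\bar z)$ is an affine function known to the server. On $Z$ we can therefore write

$$\tilde H=\frac1N\sum_ig_i+\psi,\qquad g_i=Nw_iD_i(\cdot,\bar z),$$

where $\psi$ is known, is $\lambda_t$-strongly convex, and includes the indicator of $Z$. Each $g_i$ is convex and $\Lambda$-smooth for $\Lambda=3N\theta/a_t$, and

$$\frac\Lambda{N\lambda_t}=3\theta\tau=\frac{3\kappa}{K\Gamma^2}.$$

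Start Katyusha at the minimizer of $\psi$, where the gap is at most $\|w\|_1\le e^{O(\ell)}$. Apply Lemma A.4 with $\eta=\frac12\delta^3e^{-c_2\ell}$, followed by Markov's inequality. Each epoch costs one pass and $2N$ further rounds. Allowing $O(N\ell)$ rounds per pass makes all the passes succeed except with probability $\frac12e^{-c_2\ell}$. ∎

### B.3 Final Bound

*Proof of Theorem 3.1.* Suppose first that all passes and Katyusha calls succeed. Lemma B.5 and Proposition B.3 show that $x_T$ is an $\varepsilon$-solution. If $z_t^\sharp$ minimizes $H_t$ over $X$, then

$$\sum_t\|y_t-z_t^\sharp\|^2\le2\sum_t\|y_t-x_t\|^2+\sum_t\frac{4\delta}{\lambda_t}\le\frac5{\Gamma^2}.$$

The total number of balls is thus at most $2T+10/(\Gamma^2r^2)=O(\Gamma\ell)$. Each ball takes $O(\ell)$ repetitions. By Lemma B.6, the total cost is $O((N\Gamma+N\sqrt{\kappa/K})\ell^4)$, which also covers the $T+2$ passes in Algorithm 1. Note that $N\sqrt{\kappa/K}=\sqrt{N\kappa/\alpha}$.

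A run without failures contains at most $n_0=O(\Gamma\ell^2)$ repetitions and outer passes. For a large enough $c_2$, a union bound shows that the first $n_0$ of these operations all succeed with probability at least $1-\nu$. ∎

*Proof of Corollary 3.4.* One pass gives a point with gap at most $LR^2/2$, as in Proposition B.3. If $x$ has gap at most $\Delta$, then $x^*\in B(x,\sqrt{2\Delta/\sigma})$. Apply Theorem 3.1 on the intersection of this ball with $X$, with target $\Delta/2$. The parameter $\kappa$ of this run is $16L/\sigma$. Repeat $O(\log2\kappa)$ times, dividing the failure probability equally among the runs. ∎

## C Proof of the Lower Bound

We prove the three terms of Theorem 3.2 separately and use the domain for which the term is largest. In each case we draw random losses on a fixed domain and bound the average probability of success.

Suppose that an instance has smoothness at most $L_0$ and diameter at most $R_0$, and that the output has gap at least $\varepsilon_0$. After rescaling to smoothness $L$ and diameter $R$, the gap exceeds $\varepsilon$ provided that

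$$L_0R_0^2/\varepsilon_0<\kappa.\tag{4}$$

For $\gamma>0$ let

$$h(z)=\begin{cases}0,&z\le\gamma,\\(z-\gamma)^2/(4\gamma),&\gamma\le z\le3\gamma,\\z-2\gamma,&z\ge3\gamma.\end{cases}$$

This function is convex, 1-Lipschitz and $\frac1{2\gamma}$-smooth. It satisfies $z-2\gamma\le h(z)\le\max\{z,0\}$, and both $h$ and $h'$ vanish on $(-\infty,\gamma]$.

### C.1 A Chain of Distributed Keys

**Proposition C.1.** Let $C=2\lceil\log_2N\rceil$ and $J=\lfloor\min\{\Gamma,N^{1/3}\}/(100C^2)\rfloor$. If $J\ge1$, more than $J\lfloor N/32\rfloor$ rounds are necessary.

The instance is a chain of $J$ links. Each link hides many keys, and the bits of each key are held by different clients. The next link stays invisible until most of the bits of some keys have been read.

**Parameters.** Set

$$\gamma=\frac1{8CJ},\qquad M=16CJ,\qquad m=\Big\lfloor\frac N{64C^2J^2}\Big\rfloor.$$

The choice of $J$ gives $m\ge N/(128C^2J^2)$, $m\gamma\ge900C$ and $M\le N$.

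**Domain.** Let $\rho$ be a probability distribution on pairs $(v,s)\in[M]\times\{0,1\}^C$. Represent it by the vector that lists three kinds of coordinates:

- the probabilities $\rho(v,s)$;
- the marginals $\rho(v)=\sum_s\rho(v,s)$;
- the marginals $\rho(v,c,b)=\sum_{s:s_c=b}\rho(v,s)$, for $c\in[C]$ and $b\in\{0,1\}$.

These vectors form a simplex $\Sigma$, whose vertices are 0/1 vectors with $C+2$ ones. The union bound gives $\rho(v)-\rho(v,s)\le\sum_c(\rho(v)-\rho(v,c,s_c))$, that is,

$$\sum_{c=1}^C\rho(v,c,s_c)\le\rho(v,s)+(C-1)\rho(v).\tag{5}$$

Let $X=\Sigma^{Jm}$, with one block $x_{jl}$ for each link $j\in[J]$ and slot $l\in[m]$. Its squared diameter is at most $R_0^2=4CJm$.

**Losses.** For each $(j,l)$, draw an address $v_{jl}\in[M]$ and a key $s_{jl}\in\{0,1\}^C$, all independent and uniform. Put $Y_0=1$ and

$$W_j(x)=\frac1m\sum_lx_{jl}(v_{jl}),\qquad Y_j(x)=\frac1m\sum_lx_{jl}(v_{jl},s_{jl}),\qquad z_j=\frac{Y_{j-1}+(C-1)W_j}C.$$

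On $X$ we have $0\le Y_j\le W_j\le1$. Call an index $(j,l,v,c,b)$ *marked* if $v=v_{jl}$ and $b$ is the $c$-th bit of $s_{jl}$. Define

$$f_{j,l,v,c,b}(x)=\mathbf 1\{\text{marked}\}\,h(z_j(x))-x_{jl}(v,c,b).$$

There are $2JmMC\le N/2$ such losses. Add zero functions to reach a total of $N$, and assign all the losses to clients by a uniformly random permutation. Since $\|\nabla z_j\|^2\le1/m$, every loss is convex, 2-Lipschitz and $L_0$-smooth for $L_0=4CJ/m$.

**Lemma C.2 (Gap).** If $x\in X$ and $Y_J(x)\le1/4$, then

$$F(x)-F^*\ge\varepsilon_0:=\frac m{2\max\{K,JmC\}}.$$

*Proof.* Put each block at the vertex $(v_{jl},s_{jl})$. Then every $z_j$ equals 1 and every loss is nonpositive. Hence $F^*\le0$.

At any $x\in X$, inequality (5) shows that the marked losses of link $j$ sum to at least

$$m\big(Ch(z_j)-Y_j-(C-1)W_j\big)\ge m(Y_{j-1}-Y_j-2C\gamma).$$

Summing over $j$, the $JmC$ marked losses total at least $m(\frac34-Y_J)\ge m/2$.

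If $JmC\ge K$, the average of the $K$ largest losses is at least the average of the marked ones. Otherwise, complete the marked set to size $K$ with zero losses, of which there are at least $N/2\ge K$. In both cases $F(x)\ge\varepsilon_0$. ∎

**Lemma C.3 (One link per window).** After $J\lfloor N/32\rfloor$ rounds, the output satisfies $Y_J\le\gamma$ with probability at least $0.9$.

*Proof.* Condition on the schedule and on the method's random bits. Divide the rounds into $J$ windows of length $\lfloor N/32\rfloor$. Treat the output as one more point of window $J$.

Define an *ideal run*, in which the responses during window $j$ omit the terms $h(z_{j'})$ for all $j'>j$. We claim that with probability at least $0.9$, every point $x$ of every window $j$ in the ideal run satisfies

$$Y_j(x)\le\gamma\qquad\text{and}\qquad W_{j'}(x)\le\gamma\quad\text{for all }j'>j.\tag{6}$$

The claim implies the lemma. By (6) and $Y_{j'}\le W_{j'}$, we have $z_{j'}(x)\le\gamma$ for all $j'>j$. So the omitted terms and their gradients vanish. By induction on the rounds, the real and ideal runs coincide.

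To prove the claim, call bit $c$ of slot $(j,l)$ *exposed* if one of the two losses $(j,l,v_{jl},c,\cdot)$ is scheduled during window $j$. At most $N/32$ clients appear in that window. Under the random permutation, any given $C/2$ losses all appear with probability at most $32^{-C/2}$. A slot therefore has $C/2$ or more exposed bits with probability at most

$$\binom C{C/2}2^{C/2}32^{-C/2}\le2^{-C}\le N^{-2}.$$

Except with probability $1/N$, every slot has at least $C/2$ unexposed bits.

Now fix $j$. Condition further on the permutation, the addresses and keys of all earlier links, the addresses of link $j$, and the exposed bits of link $j$. These determine all ideal responses through window $j$, because $z_j$ does not involve the keys of link $j$. They therefore determine each point $x$ of that window. They also determine which bits of link $j$ are exposed. The unexposed bits and the later addresses remain independent and uniform.

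It follows that for $j'>j$, the quantity $W_{j'}(x)$ is an average of $m$ independent $[0,1]$ variables with mean $1/M=\gamma/2$. If every slot of link $j$ has at least $C/2$ unexposed bits, then $Y_j(x)$ is also such an average, with mean at most $2^{-C/2}\le1/N\le\gamma/2$.

By the multiplicative Chernoff bound, each inequality in (6) fails with probability at most $e^{-m\gamma/6}\le e^{-150C}$. There are at most $N^3$ inequalities in total, so a union bound proves the claim. ∎

*Proof of Proposition C.1.* By Lemmas C.2 and C.3, the output has gap at least $\varepsilon_0$ with probability at least $0.9$. Since $K/m\le128\alpha C^2J^2$,

$$\frac{L_0R_0^2}{\varepsilon_0}=32C^2J^2\max\{K/m,\,CJ\}\le\max\{4096\,\alpha(CJ)^4,\ 32(CJ)^3\}.$$

We have $CJ\le\Gamma/100$, $\alpha\Gamma^4\le\kappa$ and $\Gamma^3\le\kappa$. Hence (4) holds. ∎

For $\alpha=1/2$ and $\kappa=N$, the product $L_0R_0=8(CJ)^{3/2}/\sqrt m$ tends to infinity with $N$. The losses are 2-Lipschitz, so after rescaling they are $LR$-Lipschitz for large $N$.

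### C.2 The Remaining Terms

**Proposition C.4.** Let $J=\lfloor\sqrt{\kappa/K}/12\rfloor$. If $J\ge1$, more than $JN/300$ rounds are necessary.

*Proof.* Let $\gamma=1/(8J)$ and $X=([-1,1]^m)^J$, with $m$ chosen below. Draw independent uniform vectors $u_j\in\{\pm1\}^m$, and put $Y_0=1$ and $Y_j(x)=\langle u_j,x_j\rangle/m$. Draw a uniform set $I$ of $K$ clients, and then independent uniform owners $i_1,\dots,i_J\in I$. Define

$$f_i=\sum_{j:\,i_j=i}h(Y_{j-1}-Y_j).$$

We may take $L_0=16J/m$ and $R_0^2=4Jm$. The losses are nonnegative and at most $K$ of them are nonzero. Hence

$$F=\frac1K\sum_jh(Y_{j-1}-Y_j)\ge\frac{3/4-Y_J}K,$$

while $F^*=0$ is attained at $x=(u_1,\dots,u_J)$. So $Y_J\le1/4$ implies a gap of at least $\varepsilon_0=1/(2K)$. Condition (4) holds because $128J^2K<\kappa$.

Suppose that the schedule has at most $JN/300$ rounds. By Markov's inequality, with probability at least $0.9$ at most $JK/30$ of them go to clients in $I$. Given this, $(i_1,\dots,i_J)$ is a subsequence of the schedule with probability at most $(e/30)^J\le0.1$.

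Let $t_0=0$, and let $t_j$ be the first round after $t_{j-1}$ in which $i_j$ is scheduled, or $\infty$ if there is none. We have shown that $t_J=\infty$ with probability at least $0.8$.

Consider an ideal run that omits link $j$ from all responses before round $t_j$. Treat the output as a point chosen in one extra round. A point chosen in a round $t\in(t_{j-1},t_j]$ is independent of $u_j,\dots,u_J$. For $m$ large enough in terms of $J$ and $N$, Hoeffding's inequality shows that with probability at least $0.9$, all such points have $|Y_{j'}|\le\gamma/2$ for every $j'\ge j$.

On this event, all links after $j$ vanish together with their gradients. Link $j$ belongs to the responding client only when $t=t_j$. The real and ideal runs therefore coincide. So the method fails with probability at least $0.7$. ∎

**Proposition C.5.** At least $N/3$ rounds are necessary.

*Proof.* Let $X=[-R/2,R/2]$. Give one uniformly random client the loss $2K\varepsilon(1+2sx/R)$, where $s$ is a uniform sign, and give all other clients the zero loss. An $\varepsilon$-solution must satisfy $sx\le-R/4$. In $n$ rounds the special client responds with probability at most $n/N$, so the probability of success is at most $\frac12+\frac n{2N}$. ∎

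*Proof of Theorem 3.2.* Propositions C.5, C.4 and C.1 give the three terms in order. If $J=0$ in Proposition C.1 or C.4, the corresponding term is $O(N)$ and is covered by Proposition C.5. ∎
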